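# A linear gap between absolute loss complexity and semicomputable coin-tossing prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The absolute loss of a prediction $p$ is the probability that a coin with bias $p$ guesses the outcome wrongly. An ordinary strategy can therefore replace its real predictions by random bits at no cost. We show that this fails for the predictive complexity $KA$ of the absolute loss game, which V'yugin defined to within $O(\sqrt n)$ on sequences of length $n$.

For every bound on the mistakes of binary predictions that a probabilistic machine enumerates from above, there is a sequence on whose prefixes the expected bound exceeds $KA$ by at least $n/18-O(\sqrt n)$. Multiplying $KA$ by a constant below $6/5$ does not close the gap. More generally, if predictions are confined to a set of covering radius $\delta>0$, the least possible worst-case excess over $KA$ is asymptotically of order $\delta n$, with or without randomization. Against each single computable strategy, in contrast, random binary predictions achieve expected excess $O(\sqrt n)$.

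## 1 Introduction

A forecaster observes binary outcomes one at a time. Before each outcome $j$ it announces a number $p\in[0,1]$, and it then suffers the absolute loss $|j-p|$. The usual reason for studying this loss is that it equals the probability of a mistake for a forecaster who must announce a bit, and who announces 1 with probability $p$ (see Cesa-Bianchi et al. [5]). Loss bounds for real predictions thus become bounds on the expected number of mistakes.

Predictive complexity replaces the loss of a strategy by a *measure of predictive complexity*. This is an upper bound on loss which some strategy achieves and which an algorithm can enumerate from above. V'yugin [10] constructed a *sub-optimal* measure $KA$ for the absolute loss: every measure $G$ satisfies

$$KA(x)\le G(x)+O(\sqrt{l(x)}), \tag{1}$$

where $l(x)$ is the length of $x$. Kalnishkan and Vyugin [7] showed that the order of the last term cannot be lowered.

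We consider a different improvement of (1). Coin tossing is the interpretation of the absolute loss given in [10], so one may ask whether a sub-optimal measure can be the *average of enumerable mistake bounds*, produced by a machine with access to random bits. There is a precedent for the logarithmic loss. By Levin's theorem [11], every enumerable semimeasure is the output distribution of a probabilistic machine, and hence an average of enumerable semimeasures with values 0 and 1.

We prove that the answer is negative by a linear margin. For every randomized measure $F$ with binary predictions there is an infinite sequence $\omega$ whose prefixes $\omega^n$ satisfy

$$\mathbf E F(\omega^n)\ge KA(\omega^n)+\frac n{18}-O(\sqrt n).$$

Without randomization a linear gap follows by choosing each outcome to contradict the prediction. Here the sequence must be chosen without seeing the coins.

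We then treat arbitrary sets of predictions. If every point of $[0,1]$ is within $\delta$ of an allowed prediction, rounding to the nearest one costs at most $\delta$ per step. Randomized rounding, which is free for ordinary strategies when 0 and 1 are allowed, saves at most a constant factor for measures. In particular, if the prediction at step $n$ is taken from a computed list of $k_n$ candidates, with $k_n$ computable and nondecreasing, then (1) is attainable exactly when $k_n=\Omega(\sqrt n)$.

The closest earlier results concern enumerable betting strategies that cannot be split into restricted ones. Muchnik [9] proved this for bets on odd and even positions, and Bauwens [2] obtained a linear gap for the corresponding on-line complexities. Barmpalias and Liu [1] treated strategies whose favoured outcome is effectively determined. From these papers we take the plan of making a request, waiting until the opponent commits itself, and repeating a finite game along a sequence. The use of the spread of the opponent's answers also appears in [1]. Our opponent differs from theirs: it may choose its favoured outcome in the limit, and it is judged by an average over random oracles. Restricted wagers without randomization were studied by Bienvenu, Stephan and Teutsch [3].

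## 2 Randomized measures of predictive complexity

Let $\Xi$ be the set of finite binary sequences and $\Lambda$ the empty sequence. A *strategy* is a function $S:\Xi\to[0,1]$. Its loss is given by $L_S(\Lambda)=0$ and $L_S(xj)=L_S(x)+|j-S(x)|$.

A function $F:\Xi\to[0,\infty]$ is a *superloss process* if $F(\Lambda)=0$ and for every $x$ some $p\in[0,1]$ satisfies

$$F(xj)\ge F(x)+|j-p|,\qquad j=0,1. \tag{2}$$

We call such a $p$ *admissible at $x$*. When the values of $F$ are finite, an admissible prediction exists if and only if

$$F(x0)\ge F(x),\qquad F(x1)\ge F(x),\qquad F(x0)+F(x1)\ge 2F(x)+1. \tag{3}$$

A *measure* (of predictive complexity) is a superloss process that is semicomputable from above. The only result on predictive complexity that we use is Theorem 2 of [10]: there is a measure $KA$ such that (1) holds for every measure $G$, with a constant depending on $G$. We fix any such $KA$.

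Let $\rho$ be an infinite sequence of independent fair bits. A *randomized measure* is a family of functions $F_\rho$ such that

- (i) $F_\rho$ is a superloss process for almost all $\rho$;
- (ii) a single machine with oracle $\rho$ enumerates pairs $(x,r)$ with $r$ rational, and $F_\rho(x)$ is the infimum of the numbers $r$ paired with $x$.

We omit $\rho$ and treat $F(x)$ as a random variable. We say that $F$ has *predictions in $\Gamma\subseteq[0,1]$* if almost surely an element of $\Gamma$ is admissible at every $x$. For $\Gamma=\{0,1\}$ we call $F$ *binary*. The machine is not required to compute an admissible prediction.

For example, take a probabilistic algorithm that guesses the next bit, and count a failure to halt as a mistake. Its number of mistakes is a binary randomized measure. Another example, which uses no random bits, is $2KA$, since rounding a prediction to the nearer of 0 and 1 at most doubles its loss.

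Condition (ii) is what makes the problem nontrivial. With the halting problem as an additional oracle, one could compute the prediction $\min(1,KA(x0)-KA(x))$, which is admissible for $KA$, and toss a coin with this bias. The expected number of mistakes would be at most $KA$.

## 3 Main results

Constants in $O(\cdot)$ may depend on the objects fixed in a statement, but not on $n$ or $x$.

**Theorem 1** *Let $F$ be a binary randomized measure and let $a$ be rational, $1\le a<6/5$. There is an infinite sequence $\omega$ such that for all $n$*

$$\mathbf EF(\omega^n)\ge a\,KA(\omega^n)+\frac{6-5a}{18}\,n-O(\sqrt n).$$

The proof is in Section 4.1. Along a subsequence of lengths, the same sequence can serve for all $F$.

**Corollary 1** *There is a comeager set of sequences $\omega$ on which every binary randomized measure $F$ satisfies*

$$\limsup_{n\to\infty}\frac{\mathbf EF(\omega^n)-KA(\omega^n)}{n}\ge\frac1{18}.$$

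The next theorem does not refer to a set of allowed predictions. It assumes only that the random prediction keeps away, on average, from a point that we can compute.

**Theorem 2** *Let $F$ be a randomized measure, and for each $x$ let $P(x)$ be a random variable that is almost surely admissible at $x$. Let $S$ be a computable function from $\Xi$ to the rationals in $[0,1]$, and let $\delta_0\ge\delta_1\ge\dots$ be a computable sequence of positive rationals. Suppose that*

$$\mathbf E|P(x)-S(x)|\ge\delta_{l(x)}\quad\text{for all }x.$$

*Then there is an infinite sequence $\omega$ such that for all $n$*

$$\mathbf EF(\omega^n)\ge KA(\omega^n)+\frac1{1152}\sum_{t=1}^n\delta_t-O\Bigl(\sqrt n+\log\frac1{\delta_n}\Bigr).$$

This theorem and its two corollaries are proved in Section 4.2.

**Corollary 2** *Let $\Gamma\subseteq[0,1]$ be nonempty and closed, with covering radius $\delta=\max_{p\in[0,1]}\operatorname{dist}(p,\Gamma)>0$. Then*

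$$\frac{\delta}{1152}\le\inf_F\ \limsup_{n\to\infty}\ \max_{l(x)=n}\frac{\mathbf EF(x)-KA(x)}{n}\le\delta,$$

*where $F$ ranges over randomized measures with predictions in $\Gamma$. The upper bound needs no random bits.*

The allowed predictions may also depend on the past and on the coins. Say that $F$ *has lists of size $k_n$* if some algorithm with oracle $\rho$, on each input $x$, almost surely halts and prints at most $k_{l(x)}$ rationals, one of which is admissible at $x$.

**Corollary 3** *Let $k_n$ be a computable nondecreasing sequence of positive integers. A randomized measure with lists of size $k_n$ and with $\mathbf EF(x)\le KA(x)+O(\sqrt{l(x)})$ exists if and only if $k_n=\Omega(\sqrt n)$.*

Finally, the gap in Theorem 1 cannot in general be witnessed by a computable strategy.

**Theorem 3** *There is a binary randomized measure $F$ such that every computable strategy $S$ satisfies*

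$$\mathbf EF(x)\le L_S(x)+O(\sqrt{l(x)}),$$

*with a constant depending on $S$.*

The proof is in Section 4.3. We do not know whether this constant can be made linear in the Kolmogorov complexity of $S$, as it is in [10]. We also do not know the infimum of the factors $a$ for which a binary randomized measure can satisfy $\mathbf EF(x)\le aKA(x)+o(l(x))$. By Theorem 1 and the example in Section 2, it lies between $6/5$ and $2$.

## 4 Proofs

### 4.1 Proof of Theorem 1

We begin with a construction that is used for both lower bounds.

Replacing $F(x)$ by $\min(F(x),l(x))$ keeps every admissible prediction admissible, so we assume $F(x)\le l(x)$. Call a random variable *simple* if it is a rational-valued function of finitely many bits of $\rho$. Let $F^t(x)$ be the minimum of $l(x)$ and the numbers paired with $x$ during $t$ steps of the enumeration. These variables are simple, their tables are computable, and they decrease to $F(x)$. By monotone convergence, if $\mathbf EF(x)<r$ for a rational $r$, we eventually find a simple upper bound on $F(x)$ with expectation less than $r$.

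Fix a rational $a\ge1$ and a computable rational-valued function $g$ with $g(0)=0$. A *request* is a pair $(y,v)$ with $y\in\Xi$ and $v$ rational. It is *met* if

$$\mathbf EF(y)<av+g(l(y)). \tag{4}$$

In that case the first $F^t(y)$ whose expectation satisfies this bound is called the *certificate* of the request.

A *test* consists of three finite sets $A,B_1,B_2$ of nonempty sequences, two rational-valued strategies $Q_1,Q_2$, and a rule for choosing $s\in\{1,2\}$. We require that each $B_s$ be disjoint from $A$, that each $A\cup B_s$ be prefix-free, and that

$$L_{Q_1}(z)=L_{Q_2}(z)\quad\text{for } z\in A. \tag{5}$$

The *depth* of the test is the greatest length of a sequence in these sets.

Suppose that a test is assigned computably to each $y$. We issue the request $(\Lambda,0)$ and process all issued requests $(y,v)$ in parallel, using the test at $y$.

1. Issue the requests $(yz,\,v+L_{Q_1}(z))$ for $z\in A$.
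2. Wait until all of them are met. Compute $s$ from their certificates by the rule of the test.
3. Issue the requests $(yz,\,v+L_{Q_s}(z))$ for $z\in B_s$.

The requests issued in steps 1 and 3 are the *children* of $(y,v)$. The tests are *sound* if an issued request is met whenever all its children are met.

**Lemma 1** *If the tests are sound, there is an infinite sequence $\omega$ such that for all $n$*

$$\mathbf EF(\omega^n)\ge aKA(\omega^n)+g(n-d_n)-ad_n-O(\sqrt n),$$

*where $0\le d_n\le n$ and $d_n$ is less than the depth of the test at $\omega^{n-d_n}$.*

*Proof.* Let $\mathcal R_t$ be the set of strategies $R$ with $L_R(y)\le v$ for the finitely many requests $(y,v)$ issued by stage $t$. This set is nonempty. Indeed, write $x=yz$, where $y$ is the longest prefix of $x$ requested so far, and put $R(x)=Q_s(z)$ for the test at $y$. Take $s=1$ if the choice has not yet been made. By (5) and prefix-freeness, $L_R(y)=v$ for every request issued so far.

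Put $G^t(x)=\max_{R\in\mathcal R_t}L_R(x)$. This is the value of a finite rational linear program, so it is computable. It is nonincreasing in $t$. The inequalities (3) are preserved by pointwise suprema and limits, and therefore $G=\lim_tG^t$ is a measure. For every issued request $(y,v)$ and every $z$ we have $G(yz)\le v+l(z)$.

The request $(\Lambda,0)$ is not met. By soundness, every issued request that is not met has a child that is not met. This gives an infinite chain of such requests, whose sequences are prefixes of some $\omega$. Given $n$, take the last request $(y,v)$ of the chain with $l(y)\le n$, and put $d_n=n-l(y)$. Then

$$\mathbf EF(\omega^n)\ge\mathbf EF(y)\ge av+g(n-d_n)\ge a\bigl(G(\omega^n)-d_n\bigr)+g(n-d_n).$$

It remains to apply (1). □

To prove Theorem 1, put $\kappa=(6-5a)/18$ and $g(n)=\kappa n$. At every $y$ we use the sets

$$A=\{000,\,01\},\qquad B_1=\{1\},\qquad B_2=\{001\}.$$

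At $\Lambda,0,00$ the strategy $Q_1$ predicts $\frac12,\frac12,0$, and $Q_2$ predicts $0,0,1$. Both predict 0 elsewhere. They both lose 1 on each element of $A$. Also $L_{Q_1}(1)=\frac12$ and $L_{Q_2}(001)=0$.

Consider a request $(y,v)$ and write $f(z)=F(yz)-av-\kappa l(y)$. Assuming that all its children are met, we must show that $\mathbf Ef(\Lambda)<0$. The certificates in step 2 give simple variables $U\ge f(000)$ and $V\ge f(01)$ with

$$\mathbf EU<a+3\kappa,\qquad \mathbf EV<a+2\kappa .$$

Compute $d=\frac12\mathbf E|U-V|$. Then

$$\mathbf E\max(U,V)<a+\tfrac52\kappa+d,\qquad \mathbf E\min(U,V)<a+\tfrac52\kappa-d. \tag{6}$$

The rule is to choose $s=1$ if $d<a+\frac{11}2\kappa-1$, and $s=2$ otherwise.

Let $s=1$. A binary prediction at $y0$ loses 1 on one of the two outcomes, so $f(0)\le\max(U,V)-1$. By (3),

$$2f(\Lambda)\le f(0)+f(1)-1\le\max(U,V)+f(1)-2 .$$

The new request is met, so $\mathbf Ef(1)<a/2+\kappa$. With (6) we obtain

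$$2\,\mathbf Ef(\Lambda)<\tfrac32a+\tfrac72\kappa+d-2<\tfrac52a+9\kappa-3=0 .$$

Let $s=2$. Applying (3) at $y00$ and at $y0$ gives

$$2f(\Lambda)\le2f(00)\le U+f(001)-1,\qquad 2f(\Lambda)\le 2f(0)\le V+f(001)-1 .$$

Hence $2f(\Lambda)\le\min(U,V)+f(001)-1$. The new request is met, so $\mathbf Ef(001)<3\kappa$, and

$$2\,\mathbf Ef(\Lambda)<a+\tfrac{11}2\kappa-1-d\le0 .$$

The tests are sound and have depth 3. Lemma 1 gives the theorem. □

*Proof of Corollary 1.* Fix $F$ and $y\in\Xi$. Put $F'(\Lambda)=0$ and $F'(z)=F(yz)$ for $z\ne\Lambda$. Then $F'$ is a binary randomized measure. The function equal to $l(y)+KA(z)$ on sequences $yz$, and to $l(x)$ on all other $x$, is a measure. So $KA(yz)\le KA(z)+O(\sqrt{l(yz)})$.

By Theorem 1 for $F'$ with $a=1$, for every $\varepsilon>0$ the sequence $y$ has arbitrarily long extensions $x$ with

$$\mathbf EF(x)-KA(x)>(1/18-\varepsilon)\,l(x).$$

The infinite sequences having such a prefix of length greater than $N$ thus form a dense open set. Intersect these sets over the countably many $F$, rational $\varepsilon>0$ and integers $N$. □

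### 4.2 Proof of Theorem 2

We use Lemma 1 with $a=1$ and $g(n)=c\sum_{t=1}^n\delta_t$, where $c=1/1152$.

In the test at $y$, the strategy $Q_1$ will make a prediction close to $S(y0)$ at the second step, while $Q_2$ will make only binary predictions. The certificates give two random bounds, one for each outcome of the second step. If these bounds are close, the distance of $P(y0)$ from $S(y0)$ forces (4). If they are far apart, we force (4) through $Q_2$.

**The test.** Fix $y$ and put $\delta=\delta_{l(y)+1}$. We assume $S(y0)\le\frac12$. Otherwise we interchange the two outcomes at the second step of the test and replace each prediction $p$ at that step by $1-p$.

Let $m$ be the least integer with $2^{-m}\le\delta/2$. Round $S(y0)$ down to a multiple $q$ of $2^{-m-1}$. Then

$$\mathbf E|P(y0)-q|\ge\tfrac34\delta. \tag{7}$$

We write $2q$ as a difference of two numbers with few nonzero binary digits. Let $e$ be the sum of $2^{-i}$ over even $i$ with $2\le i\le m$. Since $2q+e<2$, we can expand $2q+e=\sum_{i=0}^m\epsilon_i2^{-i}$ with $\epsilon_i\in\{0,1\}$. Put

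$$u_0=\epsilon_0+\sum_{i\text{ odd}}\epsilon_i2^{-i},\qquad u_1=\sum_{i\ge2\text{ even}}(1-\epsilon_i)2^{-i},$$

where the sums run over $i\le m$. Then $u_0-u_1=2q$ and $u_1<\frac13$. Write $u_j=\sum_{i=0}^mb_{ji}2^{-i}$ with $b_{ji}\in\{0,1\}$. By construction,

$$\sum_{k\le i}b_{0k}\le\frac{i+3}2,\qquad\sum_{k\le i}b_{1k}\le\frac i2. \tag{8}$$

For $j=0,1$ and $0\le i\le m$ define two sequences and a number:

$$r_{ji}=0\,j\,0^{2i},\qquad w_{ji}=r_{ji}0,\qquad \tau_{ji}=\sum_{k=i+1}^m b_{jk}2^{i-k}\in[0,1).$$

Thus $w_{ji}0=r_{j,i+1}$ for $i<m$. The sets of the test are

$$A=\{w_{ji}1: j=0,1,\ i<m\}\cup\{w_{0m},w_{1m}\},\qquad B_1=\{1\},\qquad B_2=\{r_{ji}1:b_{ji}=1\}.$$

The strategies are given by

$$Q_1(\Lambda)=u_1+q,\qquad Q_1(0)=q,\qquad Q_1(w_{ji})=\tau_{ji},\qquad Q_2(r_{ji})=b_{ji},$$

with all other predictions equal to 0. The depth is $2m+3$.

To check (5), let $D=L_{Q_1}-L_{Q_2}$. We have $D(00)=u_1+2q=u_0$ and $D(01)=u_1$. So $D(r_{ji})=b_{ji}+\tau_{ji}$ holds for $i=0$. If it holds for $i$, then $D(w_{ji})=\tau_{ji}$, and for $i<m$

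$$D(w_{ji}1)=0,\qquad D(r_{j,i+1})=2\tau_{ji}=b_{j,i+1}+\tau_{j,i+1}.$$

Finally, $D(w_{jm})=\tau_{jm}=0$. Hence $D$ vanishes on $A$.

**The rule.** For a request $(y,v)$ put

$$f_s(z)=F(yz)-v-g(l(y))-L_{Q_s}(z).$$

The request is met exactly when $\mathbf Ef_s(\Lambda)<0$. From (3),

$$f_s(z)\le\tfrac12\bigl(f_s(z0)+f_s(z1)\bigr),\qquad\text{and}\qquad f_s(z)\le f_s(zj)\ \text{ if } Q_s(z)=j\in\{0,1\}. \tag{9}$$

If the child corresponding to $z\in A\cup B_s$ is met, its certificate gives a simple variable $X_z$ with

$$X_z\ge f_s(z),\qquad \mathbf EX_z<g(l(yz))-g(l(y))\le c\delta\,l(z). \tag{10}$$

For $z\in A$ this variable does not depend on $s$. Define

$$Y_j=\sum_{i<m}2^{-i-1}X_{w_{ji}1}+2^{-m}X_{w_{jm}},\qquad j=0,1 .$$

The rule is to choose $s=1$ if $\mathbf E|Y_0-Y_1|\le\delta$, and $s=2$ otherwise. To prove soundness, suppose that all children are met.

**The case $s=1$.** By (9) we have $f_1(0j)\le Y_j$. By (10),

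$$\mathbf EY_j<c\delta\sum_{i\ge0}2^{-i-1}(2i+4)=6c\delta .$$

Since $P=P(y0)$ is admissible, $f_1(00)\ge f_1(0)+P-q$ and $f_1(01)\ge f_1(0)+q-P$. Therefore

$$f_1(0)\le\max(Y_0,Y_1)-|P-q| .$$

By the choice of $s$ and (7), $\mathbf Ef_1(0)<6c\delta+\frac12\delta-\frac34\delta$. Also $\mathbf Ef_1(1)<c\delta$. Now (9) gives

$$2\,\mathbf Ef_1(\Lambda)<7c\delta-\delta/4<0 .$$

**The case $s=2$.** Consider the tree of prefixes of $A\cup B_2$. For each inner node $z$, the successor predicted by $Q_2$ belongs to the tree. Denote it by $z^+$. If the other successor $z^-$ also belongs to the tree, call $z$ *branching*. The branching nodes are $0$, the $w_{ji}$ with $i<m$, and the $r_{ji}$ with $b_{ji}=1$.

Define $T(z)=X_z$ at the leaves, $T(z)=T(z^+)$ at inner nodes that are not branching, and

$$T(z)=\min\Bigl(T(z^+),\ \tfrac12\bigl(T(z^+)+T(z^-)\bigr)\Bigr)$$

at branching nodes. By (9), $f_2\le T$ on the tree. Put $\Delta_z=|T(z^+)-T(z^-)|$ at branching nodes and $\Delta_z=0$ elsewhere. For branching $z$ and $\theta\in\{\frac18,\frac38\}$,

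$$T(z)\le(1-\theta)T(z^+)+\theta T(z^-)-\tfrac18\Delta_z . \tag{11}$$

Indeed, the convex combination exceeds $T(z)$ by $\theta\Delta_z$ if $T(z^-)\ge T(z^+)$, and by $(\frac12-\theta)\Delta_z$ otherwise.

Consider a random walk from the root to a leaf. At a branching node $z$ it moves to $z^-$ with probability $\frac18$ if $z$ is one of the $w_{ji}$, and with probability $\frac38$ otherwise. Let $\beta(z)$ be the probability that it visits $z$. Repeated use of (11) gives

$$T(\Lambda)\le\sum_{z\text{ a leaf}}\beta(z)X_z-\frac18\sum_z\beta(z)\Delta_z . \tag{12}$$

Let $I$ be the last index $i$ for which the walk visits some $r_{ji}$. The probability that $I\ge i$ is at most $(7/8)^i$, so the mean of $I$ is at most 7. The final leaf has length at most $2I+4$. By (10), the first sum in (12) therefore has expectation less than $18c\delta$.

We now bound the second sum from below. We have

$$\beta(r_{ji})\ge\beta(w_{ji})=\beta(0j)\,(7/8)^i\,(3/8)^{b_{j0}+\dots+b_{ji}},$$

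where $\beta(00)=\frac58$ and $\beta(01)=\frac38$. Since $(7/8)^2(3/8)>\frac14$ and $\frac58(3/8)^{3/2}>\frac18$, the inequalities (8) yield

$$\beta(r_{ji})\ge\beta(w_{ji})\ge2^{-i}/8 . \tag{13}$$

At a branching node, $T(z)$ lies between $T(z^+)$ and $T(z^-)$. So $T$ changes by at most $\Delta_z$ along any edge leaving a node $z$. The variable $Y_j$ is a convex combination of values of $T$ at leaves, and the leaves extending $r_{ji}$, or extending $w_{ji}$, have total weight $2^{-i}$ in it. Hence

$$|Y_j-T(0j)|\le\sum_{i=0}^m2^{-i}\bigl(\Delta_{r_{ji}}+\Delta_{w_{ji}}\bigr).$$

Also $|T(00)-T(01)|=\Delta_0$ and $\beta(0)=1$. With (13) this gives

$$|Y_0-Y_1|\le8\sum_z\beta(z)\Delta_z .$$

Taking expectations in (12), we obtain

$$\mathbf Ef_2(\Lambda)<18c\delta-\tfrac1{64}\mathbf E|Y_0-Y_1|<18c\delta-\tfrac1{64}\delta=0 .$$

The tests are therefore sound. In Lemma 1, if $d_n>0$, the test at $\omega^{n-d_n}$ uses $\delta_{n-d_n+1}\ge\delta_n$. Thus $d_n=O(1+\log(1/\delta_n))$. Since $g(n)-g(n-d_n)\le d_n$, the theorem follows. □

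*Proof of Corollary 2.* For a rational $\delta'$ with $0<\delta'<\delta$, choose a rational $p\in[0,1]$ with $\operatorname{dist}(p,\Gamma)\ge\delta'$. Apply Theorem 2 with $S\equiv p$, $\delta_t\equiv\delta'$, and $P(x)$ the least admissible element of $\Gamma$. Letting $\delta'\to\delta$ gives the lower bound.

For any rational $\delta''\ge\delta$, the function $KA(x)+\delta''l(x)$ is a measure with predictions in $\Gamma$: round a prediction admissible for $KA$ to the nearest element of $\Gamma$. This gives the upper bound. □

*Proof of Corollary 3.* Let $k_n=\Omega(\sqrt n)$. At length $n$, list the midpoints of $k_n$ equal subintervals of $[0,1]$. By rounding, the measure $KA(x)+\sum_{t<l(x)}1/(2k_t)$ has an admissible prediction in each list. The added sum is $O(\sqrt{l(x)})$.

Conversely, let $F$ have the stated properties, and let $P(x)$ be the least admissible member of its list. Put $k=k_{l(x)}$ and consider the midpoints of $4k$ equal subintervals of $[0,1]$. At least $3k$ of them are at distance at least $1/(8k)$ from any given list.

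Simulate the algorithm on $x$ until it has halted on a finite union of cylinders of probability at least $\frac12$. By averaging, we can then find a midpoint $S(x)$ whose distance from the list is at least $1/(8k)$ with probability at least $\frac38$. So Theorem 2 applies with $\delta_n=1/(32k_n)$, and it gives

$$\frac n{k_n}\le\sum_{t=1}^n\frac1{k_t}=O(\sqrt n+\log k_n).$$

Whenever $k_n\le n$, the right side is $O(\sqrt n)$. Hence $k_n=\Omega(\sqrt n)$. □

### 4.3 Proof of Theorem 3

A value that has been enumerated can never be raised. When a new strategy appears, we must therefore compete with it in expectation while *surely* losing little against the strategy already in use. Unequal guarantees of this kind are known for real predictions [6, 8]. We need a version with unit stakes placed at random, in the spirit of the probabilistic betting of Buss and Minnes [4].

Let $B$ and $C$ be strategies with binary predictions, and let $1\le m_0\le h$ be integers. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $\{1,\dots,h\}$, and put

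$$R(n)=m_0+\#\{t\le n:\zeta_t=h\}.$$

We define a strategy $B'$ together with the counter

$$m(x)=R(l(x))+L_B(x)-L_{B'}(x).$$

At $x$, the strategy $B'$ follows $C$ if $\zeta_{l(x)+1}\le m(x)$, and follows $B$ otherwise.

**Lemma 2** *For every $x$ of length $n$ we surely have $L_{B'}(x)\le L_B(x)+R(n)$. Moreover,*

$$\mathbf EL_{B'}(x)\le L_C(x)+\frac nh+h\ln\frac h{m_0}.$$

*Proof.* The counter is an integer, falls by at most 1 per step, and cannot fall when it is 0. So it is nonnegative, which is the first claim.

Define $\varphi(0)=0$ and $\varphi(m)-\varphi(m-1)=\max(h/m,1)$ for $m\ge1$. Consider one step along $x$, with current counter $m$. Let $\gamma\in\{-1,0,1\}$ be the loss of $B$ minus the loss of $C$ at this step. We claim that $\varphi$ of the counter increases by at least $\gamma$ in conditional expectation.

- If $\gamma=0$, the counter does not fall.
- If $\gamma=-1$, it falls with probability at most $\min(m/h,1)$, so the expected decrease of $\varphi$ is at most 1.
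- If $\gamma=1$ and $m\ge h$, it surely rises.
- If $\gamma=1$ and $m<h$, it rises by 1 with probability $(m+1)/h$, and then $\varphi$ rises by $h/(m+1)$.

Summing over the steps gives $\mathbf E\varphi(m(x))-\varphi(m_0)\ge L_B(x)-L_C(x)$.

The function $\varphi(m)-m$ is nondecreasing, and it is constant for $m\ge h$. Hence for all $m\ge0$

$$\varphi(m)-\varphi(m_0)\le m-m_0+h\ln(h/m_0).$$

Finally, $\mathbf Em(x)-m_0=n/h+L_B(x)-\mathbf EL_{B'}(x)$. These three relations give the second claim. □

Let $S_1,S_2,\dots$ be an effective list of the partial computable functions from $\Xi$ to the dyadic rationals in $[0,1]$. Every computable strategy is within $2^{-l(x)}$ of some total $S_i$ at every $x$, and their losses then differ by at most 2. So it suffices to compete with the total $S_i$.

Divide the steps into consecutive blocks, where block $k=0,1,\dots$ has length $4^k$. Within a block we count steps and losses from its beginning, although strategies still see the whole past. In block $k$, give each index $i=1,\dots,k$ the parameters

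$$m_0=2^{k-i},\qquad h=2^{k+i},$$

its own independent variables $\zeta_t$, and the corresponding function $R_i$. For $n\le4^k$ we have $\mathbf ER_i(n)\le2\cdot2^{k-i}$.

Say that $i$ *arrives* for block $k$ when $S_i$ has been found to be defined on all sequences shorter than the end of that block. The order of arrivals does not depend on $\rho$. Start with the strategy $B\equiv0$. When $i$ arrives, use fresh coins to form a binary strategy $C$ that predicts 1 at $x$ with probability $S_i(x)$. Then replace $B$ by the strategy $B'$ of Lemma 2, built with the parameters and variables of $i$.

If $x$ contains $n\ge1$ steps of the block, its *current value* for the block is

$$(\text{loss of the current }B\text{ on these steps})+\sum_{i\le k\text{ not yet arrived}}R_i(n).$$

If $n=0$, the value is 0. Let $F(x)$ be the sum, over all blocks, of the values after the last arrival.

By the first part of Lemma 2, an arrival never increases a current value. So $F$ is enumerable from above with oracle $\rho$. The functions $R_i$ are nonnegative and nondecreasing, so the binary predictions of the final strategies $B$ are admissible. Thus $F$ is a binary randomized measure.

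Let $S_i$ be total and $k\ge i$. The final value for block $k$ is at most the value just after $i$ arrives. Apply the second part of Lemma 2 conditionally on $B$ and $C$, and then average. The expected final value exceeds the loss of $S_i$ in the block by at most

$$2^{k-i}+2^{k+i}\ln4^i+2^{k+1}=O(2^k).$$

The blocks with $k<i$ contribute a constant in expectation. Every block that meets $x$ has $4^k\le3\,l(x)$. Summing over these blocks gives $\mathbf EF(x)\le L_{S_i}(x)+O(\sqrt{l(x)})$. □
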